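# The Minimal Error of Average Case $L_\infty$-Approximation from Noisy Linear Functionals

Claude

*Autonomous unpublished manuscript*

We study uniform approximation of a function distributed according to the $r$-fold Wiener measure. The data are $n$ linear functionals of prior variance at most one, observed with independent Gaussian noise of fixed variance $\sigma^2>0$. Function values are a special case. For $r=0$ we prove that the minimal average error is
$$\frac{\sqrt2\,\sigma}{\pi}\,\frac{\ln^{3/2}n}{\sqrt n}\left(1-\Big(\frac32+\kappa+o(1)\Big)\frac{\ln\ln n}{\ln n}\right),$$
where $\kappa\in(0.843,\,0.850)$ is given by an eigenvalue problem. The information that is optimal for mean square $L_2$-approximation does not attain the second term. For $r\ge1$ the minimal error has order $\sigma/\sqrt n$, with no logarithmic factor.

## 1. INTRODUCTION AND MAIN RESULT

How well a function can be recovered from noisy data depends on what one is allowed to measure. Plaskota [16] found the order of the minimal average $L_\infty$-error for noisy function values. We determine how far this error can be lowered by measuring other linear functionals.

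Let $w^r$ be the $r$-fold Wiener measure on $F^r=\{f\in C^r([0,1]): f^{(j)}(0)=0,\ 0\le j\le r\}$, and let $f$ have distribution $w^r$. Information $N=(L_1,\dots,L_n)$ produces the data
$$y_i=L_i(f)+x_i,\qquad 1\le i\le n,$$
where the $x_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$. The functionals are taken from
$$\Lambda=\Big\{L\in(F^r)^*:\ \int L(f)^2\,w^r(df)\le1\Big\}.$$
Some normalization is necessary, since otherwise the noise could be scaled away. This one is used in [14, 15], and it admits all function values. For $1\le p<\infty$ put
$$e^p(r,\sigma;N)=\inf_\varphi\big(\mathbb E\|f-\varphi(y)\|_\infty^p\big)^{1/p},\qquad e^p_\Lambda(r,\sigma;n)=\inf_{N\in\Lambda^n}e^p(r,\sigma;N).$$

If only function values are allowed, the minimal error has order
$$(\sigma/\sqrt n)^{(2r+1)/(2r+2)}\ln^{1/2}n,$$
see [16]. For exact function values and $r=0$, the order is $n^{-1/2}\ln^{1/2}n$, see Ritter [17]. For the class $\Lambda$, Plaskota [14], [15, Sect. 3.8.1] found the optimal information when the error is the mean square of a Hilbert norm. For $r=0$ and the $L_2$-norm, his formulas give an error asymptotic to $\sigma\ln n/(\pi\sqrt n)$. That solution rests on a trace formula, which is not available for the uniform norm. We know of no earlier determination even of the order of $e^p_\Lambda(0,\sigma;n)$.

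To state the result, define for real $c$
$$\nu(c)=\min\Big\{\int_0^\infty\Big(\tfrac12\psi'(z)^2+\tfrac18(z+c)^2\psi(z)^2\Big)dz:\ \psi\in H^1_0(0,\infty),\ \|\psi\|_2=1\Big\},$$
and let
$$\kappa=\max_c\big(\nu(c)-c^2/2\big),\qquad 
\Phi_n(k)=\frac{\sqrt2\,\sigma}{\pi}\,\frac{\ln^{3/2}n}{\sqrt n}\left(1-\Big(\frac32+k\Big)\frac{\ln\ln n}{\ln n}\right).$$

**Main Theorem.** *Fix $\sigma>0$ and $1\le p<\infty$. As $n\to\infty$,*
$$e^p_\Lambda(0,\sigma;n)=\Phi_n(\kappa+o(1)),\qquad\text{where}\quad \frac{27}{32}\le\kappa\le\Big(\frac9{16}+\frac1{2\pi}\Big)^{1/2}.$$
*For each $r\ge1$ we have $e^p_\Lambda(r,\sigma;n)\asymp\sigma/\sqrt n$.*

Thus for Brownian motion the order $n^{-1/4}\ln^{1/2}n$ of [16] can be improved to $n^{-1/2}\ln^{3/2}n$, and no further. The $L_2$-optimal information has uniform error at least $\Phi_n(3/4+o(1))$, so it is not optimal in the second term.

The reason is that the error process of a good method is logarithmically correlated. Its maximum behaves like that of a branching random walk, and $3/4$ corresponds to Bramson's correction [5]. A variance that changes from one generation to the next is known to alter this correction. See Fang and Zeitouni [9] and Maillard and Zeitouni [13], and, for vanishing perturbations, Bovier and Hartung [4] and Alban et al. [1]. Those papers treat prescribed variance profiles. Here the profile must be optimized under a budget, and the lower bound must cover information with no tree structure or stationarity.

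Sections 2 and 3 prove the upper and lower bounds for $r=0$. Section 4 treats the $L_2$-optimal information and the case $r\ge1$.

We use the inequalities of Slepian and Sudakov–Fernique [10, Chap. 3]. We also use Anderson's inequality [2]: adding an independent term to a centered Gaussian element cannot increase the probability of a closed symmetric convex set. Constants $C$ and those in $O(\cdot)$ never depend on $n$ or on the information. Throughout,
$$\lambda=\sqrt{2\ln2}=1.177\ldots,\qquad J=m\ln 2,$$
where the integer $m$ counts dyadic scales. If $J=\ln n-(1+o(1))\ln\ln n$, then
$$\frac{\sqrt2\,\sigma}{\pi}\sqrt{\frac Jn}\,\big(J-(k+o(1))\ln J\big)=\Phi_n(k+o(1)).\tag{1}$$

## 2. THE UPPER BOUND

We begin with the constant $\kappa$. The number $\nu(c)$ is the lowest Dirichlet eigenvalue of $-\frac12\partial_z^2+\frac18(z+c)^2$ on $(0,\infty)$. It is simple and depends smoothly on $c$. Let $\psi_c>0$ be the normalized eigenfunction, and let $\mu(c)=\int z\psi_c^2\,dz$.

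**Lemma 1.** *The constant $\kappa$ satisfies the bounds in the Main Theorem. The maximum defining it is attained at some $c_*\in(0,0.54)$, and*
$$2\kappa=\int_0^\infty\Big((\psi_{c_*}')^2+\tfrac14z^2\psi_{c_*}^2\Big)dz+\frac{\mu(c_*)^2}{12}.\tag{2}$$

*Proof.* The function $\nu(c)-c^2/8$ is a minimum of affine functions, hence concave. Its derivative is $\mu(c)/4>0$. So $\mu$ is nonincreasing, and the maximum is attained where $\mu(c)=3c$. Substituting this relation in the definition of $\nu$ gives (2).

The positive eigenfunctions $ze^{-z^2/4}$ and $z(z+2)e^{-(z+1)^2/4}$ show that $\nu(0)=3/4$, $\mu(0)=\sqrt{8/\pi}$ and $\nu(1)=5/4$. Hence $0<c_*\le\mu(0)/3<0.54$. Concavity gives $\nu(c)-c^2/2\ge\frac34+\frac38c(1-c)$ on $[0,1]$, so $\kappa\ge27/32$. Finally, the trial function $s^{-1/2}\psi_0(z/s)$ gives
$$\nu(c)-\frac{c^2}2\le\frac3{8s^2}+\frac{3s^2}8+\frac{cs\mu(0)}4-\frac{3c^2}8\le\frac3{8s^2}+\Big(\frac38+\frac1{3\pi}\Big)s^2,$$
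and we minimize over $s$. ∎

For a summable sequence $v_j\ge0$ and independent standard normal $g_j,g_j'$, let
$$X_v(t)=\sum_{j\ge1}\sqrt{v_j}\,(g_j\cos2\pi jt+g_j'\sin2\pi jt).$$

**Lemma 2.** *Suppose that $\sum_{j\ge k}|v_j-v_{j+1}|\le A/k$ for all $k\ge1$. Then, for $0<t\le1/2$,*
$$\Big|\tfrac12\mathbb E(X_v(t)-X_v(0))^2-\sum_{j\ge1/t}v_j\Big|\le CA.$$

*Proof.* The first term equals $\sum v_j(1-\cos2\pi jt)$. Since $v_j\le A/j$, the indices $j<1/t$ contribute at most $2\pi^2A$. Sums of $\cos 2\pi jt$ over consecutive $j$ are bounded by $1/(2t)$, so summation by parts gives $|\sum_{j\ge1/t}v_j\cos2\pi jt|\le A/2$. ∎

We now choose the variance profile. Let $c=c_*$, $\beta=2c/\lambda<0.92$, $\bar l=\min(l,m-l)$, and
$$t_l=l+\beta\sqrt{\bar l}\quad(0\le l\le m),\qquad s_l^2=t_l-t_{l-1}\in[1-\beta,1+\beta].$$
The numbers $s_l^2-1$ sum to zero, their squares sum to $\frac12\beta^2\ln m+O(1)$, and their absolute cubes have bounded sum. Therefore
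$$\sum_{l=1}^ms_l^{-2}=m+\tfrac12\beta^2\ln m+O(1).\tag{3}$$

Attach independent $\mathcal N(0,s_l^2)$ variables to the dyadic subintervals of $[0,1)$ of length $2^{-l}$, $1\le l\le m$. Call the intervals of length $2^{-m}$ leaves. For a leaf $I$, let $S_l(I)$ be the sum of the variables of levels $1,\dots,l$ whose intervals contain $I$. Let $\zeta_I$ be independent copies of a fixed variable $\zeta$ with a Gaussian upper tail bound, independent of all the $S_l$.

**Lemma 3.** *Let $0<\varepsilon<1$ and $\gamma=\lambda^{-1}(2\nu(c)-\varepsilon)\ln m$. For large $m$ and all $y\ge0$,*
$$\mathbb P\Big(\max_I\,(S_m(I)+\zeta_I)>\lambda m-\gamma+y\Big)\le Ce^{-\lambda y/2}.$$

*Proof.* Put $\omega=\ln^2m$. Since $2^m=e^{\lambda^2m/2}$ and $t_m=m$, the exponential Chebyshev inequality bounds the probability by $e^{\lambda(\gamma-y)}\mathbb Ee^{\lambda\zeta}$. This settles $y\ge\omega$.

Let $y<\omega$. By the same inequality, leaves with $\zeta_I>\omega$ contribute at most $e^{\lambda\gamma}\mathbb E[e^{\lambda\zeta};\zeta>\omega]$, and the conditions
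$$S_l(I)\le\lambda(t_l+l)/2+\omega\quad\text{for all }l,I$$
fail with probability at most $me^{-\lambda\omega}$. Both quantities are $O(e^{-\lambda\omega/2})$.

For a fixed leaf, change the measure by the density $\exp(\lambda S_m-\lambda^2m/2)$. Under the new measure, $S_l=\lambda t_l-B(t_l)$ with a standard Brownian motion $B$. The remaining probability is thus at most $e^{\lambda(\gamma-y)}\,\mathbb Ee^{\lambda\zeta}\,\mathbb P(\mathcal B)$, where
$$\mathcal B=\big\{B(t_l)\ge c\sqrt{\bar l}-\omega\ \text{ for all }l,\quad |B(m)|\le2\omega\big\}.$$

To estimate $\mathbb P(\mathcal B)$ we use Breiman's time change [7]. The process $e^{-u/2}B(e^u)$ is a stationary Ornstein–Uhlenbeck process. When it is killed below $c'$, the bottom of its spectrum is $\nu(c')-1/4$, as conjugation by $e^{-z^2/4}$ shows. The spectral theorem gives
$$\mathbb P\big(B(s)\ge c'\sqrt s\text{ for }a\le s\le b\big)\le(a/b)^{\nu(c')-1/4}.\tag{4}$$

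Fix $c'<c$. Except on an event of probability $O(me^{-\omega^2/C})$, the oscillation of $B$ on every $[t_{l-1},t_l]$ is at most $\omega$. For large $m$, the event $\mathcal B$ then implies
$$B(s)\ge c'\sqrt s\quad\text{and}\quad B(m-s)-B(m)\ge c'\sqrt s\qquad(\omega^3\le s\le m/3).$$
These two conditions involve the increments of $B$ on the first and last thirds of $[0,m]$, respectively. Given those increments, $|B(m)|\le2\omega$ has probability $O(\omega/\sqrt m)$. Hence (4) yields $\mathbb P(\mathcal B)\le m^{-2\nu(c')+o(1)}$. For $c'$ close to $c$, this is at most $e^{-\lambda\gamma}$. ∎

**Theorem 1.** *For $\sigma>0$ and $1\le p<\infty$ we have $e^p_\Lambda(0,\sigma;n)\le\Phi_n(\kappa+o(1))$. The bound is attained by a linear method.*

*Proof.* The functionals $L_j^c(f)=\sqrt2\int_0^1\cos(2\pi jt)\,df(t)$ and $L^s_j(f)=\sqrt2\int_0^1\sin(2\pi jt)\,df(t)$ belong to $\Lambda$ and are independent standard normal variables. Moreover,
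$$f(t)=\int_0^1f+f(1)\big(t-\tfrac12\big)+\sum_{j\ge1}\frac{L_j^c(f)\sin2\pi jt-L^s_j(f)\cos2\pi jt}{\sqrt2\,\pi j}.$$

Let $m=\lfloor\log_2(n/\ln n)\rfloor$. Observe each of $\int f$ and $f(1)$ exactly $\lceil n/m\rceil$ times. For $2^{l-1}\le j<2^l$ and $l\le m$, observe each of $L_j^c$ and $L_j^s$
$$n_j=\big\lceil\sigma^2/(2\pi^2\tau^2s_l^2j)\big\rceil$$
times. By (3), the total number of observations is at most $n$ for some
$$\tau=\frac\sigma\pi\sqrt{\frac Jn}\Big(1+\frac{c^2\ln J}{2J}+O(1/J)\Big).\tag{5}$$
In the expansion of $f$, replace each observed functional by its sample mean and all the others by zero.

The first two terms contribute $O(\tau)$ to the error. By Anderson's inequality, the series contributes at most $\tau(\mathbb E\|X_v\|_\infty^p)^{1/p}$, where
$$v_j=s_l^2/j\quad(2^{l-1}\le j<2^l,\ l\le m),\qquad v_j=b\,2^m/j^2\quad(j\ge2^m),$$
and $b=(2\pi^2\tau^22^m)^{-1}=O(1)$.

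The variance of $X_v(t)$ is $J+O(1)$, and Lemma 2 applies with $A=O(1)$. If $t,t'$ lie in one dyadic interval of length $2^{-k}$, $k\le m$, it gives
$$\tfrac12\mathbb E(X_v(t)-X_v(t'))^2\le\ln2\sum_{k<l\le m}s_l^2+C.$$
The left side is also at most $C2^m|t-t'|$, because $v_j\le C2^m/j^2$ for all $j$.

Let $U_I$ be independent centered Gaussian processes with covariance $e^{-|t-t'|}$, independent of $S$, and set
$$V(t)=\sqrt{\ln2}\,\big(S_m(I)+C_0U_I(2^mt)\big),\qquad t\in I.$$
For a large constant $C_0$, the variance and the mean square increments of $V$ dominate those of $X_v$. Equalize the variances by adding one independent normal variable to $X_v$. Slepian's inequality and symmetry then give
$$\mathbb P(\|X_v\|_\infty>u)\le4\,\mathbb P(\sup V>u).$$
Lemma 3, with $\zeta_I=C_0\sup_{t\in I}U_I(2^mt)$, now yields
$$(\mathbb E\|X_v\|^p_\infty)^{1/p}\le\sqrt2\,\big(J-(\nu(c)-\varepsilon/2)\ln J\big)+O(1).$$
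Combine this with (5) and (1), use $\nu(c)-c^2/2=\kappa$, and let $\varepsilon\to0$. ∎

## 3. THE LOWER BOUND

Let $r=0$ and $N\in\Lambda^n$. Write $L_i(f)=\int h_i\,df$ with $\|h_i\|_2\le1$. Given $y$, the function $f$ is a translate of a centered Gaussian process $X_N$ whose law does not depend on $y$. Its Cameron–Martin space is $H=\{f:f(0)=0,\ f'\in L_2\}$, with squared norm
$$P_N(f)=\|f'\|_2^2+\sigma^{-2}\sum_{i=1}^n\langle h_i,f'\rangle^2.$$
By Anderson's inequality,
$$e^p(0,\sigma;N)\ge\mathbb E\|X_N\|_\infty.\tag{6}$$
We first replace $X_N$ by a stationary process with a regular spectrum. Then we bound the maxima of all such processes from below.

For a positive definite quadratic form $P$ on $\mathbb R^d$, let $\gamma_P$ be the probability measure with density proportional to $e^{-P/2}$. We need the following theorem of Cordero-Erausquin, Fradelizi, and Maurey [8]. For the standard Gaussian measure $\gamma_I$ and a symmetric convex body $K$, the function
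$$(u_1,\dots,u_d)\mapsto\gamma_I\big(\operatorname{diag}(e^{u_1},\dots,e^{u_d})K\big)$$
is log-concave. A related use of this theorem, to optimize the position of a convex body, appears in Bobkov [3].

**Lemma 4.** *For a symmetric convex body $K$, the function $P\mapsto\ln\gamma_P(K)$ is nondecreasing and concave.*

*Proof.* Monotonicity follows from Anderson's inequality. For concavity, change coordinates so that $P_0=I$ and $P_1=\operatorname{diag}(p_i)$. For $0\le t\le 1$ we have $1-t+tp_i\ge p_i^t$, and so
$$\gamma_{(1-t)P_0+tP_1}(K)\ge\gamma_I\big(\operatorname{diag}(p_i^{t/2})K\big)\ge\gamma_{P_0}(K)^{1-t}\gamma_{P_1}(K)^t.\qquad∎$$

**Lemma 5.** *Let $m=\lfloor\log_2(n/(\ln n\,\ln\ln n))\rfloor$. For every $N\in\Lambda^n$ there are $\alpha_1\ge\dots\ge\alpha_{2^m-1}>0$ with $\sum\alpha_j\le J$ such that*
$$\mathbb E\|X_N\|_\infty\ge\frac\sigma\pi\sqrt{\frac Jn}\,\big(1-O(1/J)\big)\,\mathbb E\max X_v,$$
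*where $v_j=1/(j^2\alpha_j)$ for $j<2^m$, and $v_j=0$ otherwise.*

*Proof.* Let $\mathcal T$ be the space of polynomials $g(t)=\sum_{1\le j<2^m}(A_j\cos2\pi jt+B_j\sin2\pi jt)$. Choose independently $x,\theta$ uniform on $[0,1]$ and $\ell$ uniform on $[1/m,1]$. Define $U:\mathcal T\to H$ by
$$(Ug)(t)=g\big(\theta+\min(1,\{t-x\}/\ell)\big)-\text{const},$$
where $\{\cdot\}$ is the fractional part and the constant makes $(Ug)(0)=0$. Thus one period of $g$ is placed on a random arc of random length. The map $U$ is linear and injective, and $\|Ug\|_\infty\ge\frac12\operatorname{osc}g$, where $\operatorname{osc}=\max-\min$.

Fix $u>0$ and let $K=\{g\in\mathcal T:\operatorname{osc}g\le2u\}$. Expand $X_N$ in a $P_N$-orthonormal basis of $H$ that begins with a basis of $U\mathcal T$. Anderson's inequality gives $\mathbb P(\|X_N\|_\infty\le u)\le\gamma_{P_N\circ U}(K)$ for every realization of $U$. By Lemma 4 and Jensen's inequality,
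$$\mathbb P(\|X_N\|_\infty\le u)\le\gamma_{\bar P}(K),\qquad\bar P=\mathbb E(P_N\circ U).\tag{7}$$

We compute $\bar P$. Averaging over $\theta$ makes it translation invariant, so it has the form $\sum p_j(A_j^2+B_j^2)$. Let $M_k=\sigma^{-2}\sum_i|\hat h_i(k)|^2$. Then $M_{-k}=M_k$ and $\sum_{k\in\mathbb Z}M_k\le n/\sigma^2$.

For $g(t)=e^{2\pi ijt}$, the function $(Ug)'$ has squared norm $4\pi^2j^2/\ell$. Its $k$th Fourier coefficient has squared modulus $4\pi^2j^2\Gamma(j-k\ell)$, where $\Gamma(z)=(\sin\pi z)^2/(\pi z)^2$. Averaging over $x$ removes the products of distinct Fourier coefficients. Therefore
$$p_j=2\pi^2j^2\,\mathbb E\Big(\ell^{-1}+\sum_{k\in\mathbb Z}M_k\Gamma(j-k\ell)\Big)\le2\pi^2j^2\hat\alpha_j,$$
where, since $\Gamma(j)=0$, we may take
$$\hat\alpha_j=\frac m{m-1}\Big(\ln m+\sum_{k\ge1}\frac{M_k}k\int_{j-k}^{j+k}\Gamma(z)\,dz\Big).$$

For $z\ge0$ and integer $k\ge1$ we have $\Gamma(z+k)\le\Gamma(z-k)$. Hence $\hat\alpha_j$ is nonincreasing in $j$. As $\Gamma$ is even with integral one, $\sum_{j\ge1}\int_{j-k}^{j+k}\Gamma\le k$. Consequently
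$$\sum_{j<2^m}\hat\alpha_j\le A:=\frac m{m-1}\Big(2^m\ln m+\frac n{2\sigma^2}\Big)=\frac n{2\sigma^2}\big(1+O(1/J)\big).$$

Put $\alpha_j=J\hat\alpha_j/A$. By (7) and monotonicity, $\|X_N\|_\infty$ stochastically dominates $(J/(2\pi^2A))^{1/2}\cdot\frac12\operatorname{osc}X_v$. Finally, $\mathbb E\operatorname{osc}X_v=2\,\mathbb E\max X_v$. ∎

Next we construct a random path $Y$. It will prescribe, scale by scale, how far the process at a nearly maximal point lags behind linear growth. The same path will serve for all spectra.

Fix $c\ge0$, and write $\psi=\psi_c$, $\mu=\mu(c)$ and
$$\chi=\int_0^\infty\big((\psi')^2+\tfrac14z^2\psi^2\big)\,dz,\qquad \hat l=\min(l,m+1-l).$$
The symbols $O_P$ and $o_P$ denote bounds in probability as $m\to\infty$.

**Lemma 6.** *For each $m\ge2$ there are random variables $Y_1,\dots,Y_m\ge0$ with a joint density and with the following properties. Put $Y_0=0$ and $\Delta_l=Y_l-Y_{l-1}$.*

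(a) *$\mathbb EY_l=\mu\sqrt{\hat l}$.*

(b) *$\operatorname{Var}\sum_l\delta_l\Delta_l\le o(\ln m)\sum_l\delta_l^2$, uniformly in $\delta\in\mathbb R^m$.*

(c) *Let $\rho_l$ be the density of $(\Delta_1,\dots,\Delta_l)$ with respect to the standard Gaussian measure, evaluated at this vector. For each $\varepsilon>0$, with probability tending to one,*
$$\rho_l\,e^{-Y_l}\le m^{\chi l/m+\varepsilon}\,\hat l^{-2}\qquad\text{for all }1\le l\le m.$$

*Proof.* We have $\psi(z)\le Cz$ and $\psi\in L_2$, so $\int\psi^{-2}$ diverges at both $0$ and $\infty$. The diffusion
$$dZ_u=(\psi'/\psi)(Z_u)\,du+dB_u$$
therefore stays in $(0,\infty)$. It is reversible and ergodic, with invariant density $\psi^2$. We take it stationary.

Let $T=(m+1)/2$ and $Y_s=\sqrt s\,Z_{\ln s}$ for $1\le s\le T$. Given $Y_T$, let $(Y_{m+1-s})_{1\le s\le T}$ be a conditionally independent copy of this path. Then (a) holds.

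On $[1,T]$ we have, with a Brownian motion $\tilde B$,
$$dY_s=s^{-1/2}b(Z_{\ln s})\,ds+d\tilde B_s,\qquad b(z)=\frac{\psi'(z)}{\psi(z)}+\frac z2.$$
Integration by parts gives $\mathbb E\,b(Z_0)^2=\chi-1/2$. For a step function $\delta$,
$$\int_1^T\delta\,dY=\int_1^T\delta\,d\tilde B+\int_0^{\ln T}\delta(e^u)e^{u/2}b(Z_u)\,du.$$
The first term has variance $\|\delta\|_2^2$. By Young's convolution inequality, the second has variance at most
$$2\|\delta\|_2^2\int_0^{\ln T}|\operatorname{Cov}(b(Z_0),b(Z_u))|\,du.$$
This is $o(\ln m)\|\delta\|_2^2$, because reversibility and ergodicity force the covariance to tend to zero. The second half of the path is treated in the same way, and $\operatorname{Var}Y_1<\infty$. This proves (b).

Let $\mathbb W$ be Wiener measure with Lebesgue initial distribution, which is invariant under time reversal. The drift of $Y$ is almost surely square integrable on $[1,T]$. By Girsanov's theorem in the form of [11, Chap. 7], the first half of $Y$ therefore has a density with respect to $\mathbb W$. Evaluated along $Y$, it equals $\psi^2(Y_1)G$, where
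$$\ln G=\int_0^{\ln T}b(Z_u)\,dB_u+\frac12\int_0^{\ln T}b(Z_u)^2du=\Big(\frac\chi2-\frac14+o_P(1)\Big)\ln m.$$
The last step uses the ergodic theorem.

Let $G'$ be the same quantity for the reversed second half, and let $\phi$ be the standard normal density. Conditioning on $Y_T$ shows that the density of the whole path with respect to standard Brownian motion restricted to $[1,m]$ is
$$R=\frac{\psi^2(Y_1)\,G}{\phi(Y_1)}\cdot\frac{\psi^2(Y_m)\,G'}{T^{-1/2}\psi^2(Y_T/\sqrt T)}.$$
Each of $Y_1$, $Y_m$ and $Y_T/\sqrt T$ has density $\psi^2$. Hence $\ln R=(\chi+o_P(1))\ln m$. Similarly, with $l_0=\ln^9m$, the density $R_0$ of the path on $[1,l_0]$ satisfies $\ln R_0=O_P(\ln\ln m)$.

Since $\rho_l$ is a marginal density, $\mathbb E(\rho_l/R)\le1$ for all $l$, and $\mathbb E(\rho_l/R_0)\le1$ for $l\le l_0$. Markov's inequality and a union bound give, simultaneously in $l$,
$$\rho_l\le O_P(1)\,\hat l^2R\quad(l\le m),\qquad\rho_l\le O_P(1)\,\hat l^2R_0\quad(l\le l_0).$$
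From $\psi(z)\le Cz$ we get $\mathbb P(Y_l\le\hat l^{1/8})\le C\hat l^{-9/8}$. These bounds are summable, so $\max_l(\hat l^{1/8}-Y_l)\le O_P(1)$.

The factor $\hat l^4\exp(-\hat l^{1/8})$ is bounded, and for $\hat l>l_0$ it is eventually smaller than any fixed power of $m$. Thus (c) holds for $\hat l>l_0$. For $l\le l_0$ it follows from the bound on $R_0$. For $l\ge m+1-l_0$ it follows from the bound on $R$, since there $m^{\chi l/m}\sim m^\chi$. ∎

Let $\xi_1,\xi_2,\dots$ be independent centered Gaussian processes on $\mathbb R$, where $\xi_l$ has covariance $(1-2^l|t-t'|)_+$. Their sums form the modified branching random walk of Bramson and Zeitouni [6]. The next proof is a second moment version of the change of measure along one branch, as in Lyons [12].

**Lemma 7.** *Let $\varepsilon>0$ and $m\ge m(\varepsilon)$. For arbitrary $a_1,\dots,a_m>0$, put $s_l=\min(2,a_l^{-1/2})$. With probability at least $m^{-\varepsilon}/18$, there is $t\in2^{-m}\{0,\dots,2^m-1\}$ for which $z_l=\xi_l(t)$ satisfies*
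$$\sum_{l=1}^ms_lz_l\ge\frac\lambda2\sum_{l=1}^m(3-a_l)-\frac{2\kappa+\varepsilon}\lambda\ln m.\tag{8}$$

*Proof.* Apply Lemma 6 with $c=c_*$. By (2), $\chi+\mu^2/12=2\kappa$. Define $\lambda_m>1$ by $\lambda_m^2=\lambda^2-2\chi(\ln m)/m$. Let $Q$ be the law of the vector with coordinates $z_l=\lambda_m-\Delta_l$. Its first $l$ coordinates have density
$$q_l=\rho_l\exp(l\lambda_m^2/2-\lambda_mY_l)=2^lm^{-\chi l/m}\rho_le^{-\lambda_mY_l}$$
with respect to the standard Gaussian measure. By (c), with $Q$-probability tending to one,
$$q_l\le2^lm^\varepsilon\,\hat l^{-2}\qquad(1\le l\le m).\tag{9}$$

We claim that (8) also holds with $Q$-probability tending to one, uniformly in the $a_l$. Put $\delta_l=s_l-1\in(-1,1]$, $D=\sum\delta_l^2$ and $\mu_l=\mathbb E\Delta_l$. By (a),
$$\sum\mu_l^2=\tfrac12\mu^2\ln m+O(1),\qquad\sum|\mu_l|^3=O(1),\qquad Y_m=O_P(1).$$
We have $\sum s_lz_l=\lambda_m\sum s_l-Y_m-\sum\delta_l\Delta_l$. Using (b) and $|\sum\delta_l|\le\sqrt{mD}$, we obtain, uniformly,
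$$\sum s_lz_l=\lambda\sum s_l-\frac\chi\lambda\ln m-\sum\delta_l\mu_l+o_P(D+\ln m).\tag{10}$$

Let $d_l=s_l-(3-a_l)/2$. If $s_l=2$, then $d_l\ge1/2$. Otherwise $d_l=\delta_l^2(2s_l+1)/(2s_l^2)$. In both cases
$$d_l\ge\frac{3\delta_l^2}{2(1+2|\delta_l|)}\ge\frac{\delta_l^2}2.$$
Take $\eta>0$ with $(1-\eta)\lambda\ge1$. Then
$$(1-\eta)\lambda d_l-\delta_l\mu_l\ge-\frac{\mu_l^2(1+4|\mu_l|)}{6(1-\eta)\lambda}.$$
Indeed, the left side is nonnegative if $|\delta_l|\ge2|\mu_l|$. In the other case $d_l\ge3\delta_l^2/(2+8|\mu_l|)$, and we minimize a quadratic in $\delta_l$.

It follows that (10) is at least
$$\frac\lambda2\sum(3-a_l)+\frac{\eta D}2-\frac1\lambda\Big(\chi+\frac{\mu^2}{12(1-\eta)}\Big)\ln m+o_P(D+\ln m).$$
Choosing $\eta$ small proves the claim.

Let $\mathcal A\subset\mathbb R^m$ be the set where (8) and (9) hold, so that $Q(\mathcal A)\ge1/2$ for large $m$. With $\xi=(\xi_1,\dots,\xi_m)$, put
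$$W=2^{-m}\sum_t(q_m\mathbf 1_{\mathcal A})(\xi(t)),$$
where the sum runs over the grid. Then $\mathbb EW=Q(\mathcal A)$.

For grid points $t,t'$, let $k\in\{0,\dots,m\}$ be maximal with $|t-t'|<2^{-k}$. The variables $\xi_l(t')$, $l>k$, are independent of $\xi(t)$ and $\xi_1(t'),\dots,\xi_k(t')$ jointly. By (9), integrating $(q_m\mathbf 1_{\mathcal A})(\xi(t'))$ over them gives at most $2^km^\varepsilon\hat k^{-2}$ if $k\ge1$, and at most $1$ if $k=0$. For given $t$ and $k$ there are at most $2^{m-k+1}$ points $t'$. Hence
$$\mathbb EW^2\le2Q(\mathcal A)\Big(1+m^\varepsilon\sum_{k=1}^m\hat k^{-2}\Big)\le9m^\varepsilon Q(\mathcal A),$$
and $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\ge m^{-\varepsilon}/18$. ∎

**Lemma 8.** *Fix $A\ge0$. Let $a_l,s_l$ be as in Lemma 7, with $\sum_{l=1}^m a_l\le m$. Let $X$ be a continuous centered Gaussian process on $[0,1/2]$ such that, for $1\le k\le m$,*
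$$\tfrac12\mathbb E(X(t)-X(t'))^2\ge\ln2\,\Big(\sum_{k<l\le m}s_l^2-A\Big)\qquad\text{whenever }|t-t'|\ge2^{-k}.$$
*Then $\mathbb E\max X\ge\sqrt2\,(J-(\kappa+o(1))\ln J)$ as $m\to\infty$, uniformly in $X$ and the $a_l$.*

*Proof.* Fix $\varepsilon>0$ and put $m_0=\lceil2\varepsilon\log_2m\rceil$. Let $m_1$ be maximal with $\sum_{l>m_1}s_l^2\ge A+12$. This sum is then at most $A+16$.

At least $2m/3$ indices have $a_l\le3$, and each of them has $s_l^2\ge1/3$. So for large $m$ the index $m_1$ exists and $m_1-m_0\ge m/2$. Since $3-a_l\le9s_l^2$, we also have
$$\sum_{m_0<l\le m_1}(3-a_l)\ge2m-3m_0-9(A+16).\tag{11}$$

Consider $V=\sqrt{\ln2}\sum_{m_0<l\le m_1}s_l\xi_l$ on the grid $2^{-m_1}\mathbb Z\cap[0,1/2)$. For grid points with $2^{-k}\le|t-t'|<2^{1-k}$,
$$\tfrac12\mathbb E(V(t)-V(t'))^2=\ln2\sum_{m_0<l\le m_1}s_l^2\min(1,2^l|t-t'|)\le\ln2\,\Big(\sum_{k<l\le m_1}s_l^2+12\Big).$$
By the choice of $m_1$ and the Sudakov–Fernique inequality, $\mathbb E\max X\ge\mathbb E\max V$.

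Take every second dyadic interval of length $2^{-m_0}$ in $[0,1/2)$. The restrictions of $V$ to these $2^{m_0-2}$ intervals are independent. After rescaling, Lemma 7 applies to each, with $m_1-m_0$ levels. By (11), outside an event of probability at most $\exp(-m^\varepsilon/72)$,
$$\max V\ge\sqrt{\ln2}\,\Big(\lambda m-\tfrac32\lambda m_0-\frac{2\kappa+\varepsilon}\lambda\ln m-O(1)\Big)\ge\sqrt2\,\big(J-(\kappa+C\varepsilon)\ln J\big).$$
On the exceptional event we use $\max V\ge V(0)$. Since $\mathbb EV(0)^2=O(m)$, this event costs $o(1)$ in expectation. As $\varepsilon$ is arbitrary, the lemma follows. ∎

**Theorem 2.** *For $\sigma>0$ and $1\le p<\infty$ we have $e^p_\Lambda(0,\sigma;n)\ge\Phi_n(\kappa+o(1))$.*

*Proof.* Given $N$, take $m$, $\alpha$ and $v$ from Lemma 5. Put $\tilde v_j=\min(v_j,8/j)$, so that $\mathbb E\max X_v\ge\mathbb E\max X_{\tilde v}$.

For $j<2^m$, the sequence $j^2\tilde v_j=\min(1/\alpha_j,8j)$ is nondecreasing and at most $8j$. Hence the variation of $\tilde v$ on any range $[k,2k]$ is $O(1/k)$, including the possible final jump to zero. So Lemma 2 applies with an absolute constant.

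Let
$$a_l=\frac1{\ln2}\sum_{2^{l-1}\le j<2^l}\alpha_j,\qquad s_l=\min(2,a_l^{-1/2}).$$
Then $\sum a_l\le m$. For $x>0$ and $s^2\le4$ we have $\min(1/x,8)\ge2s^2-s^4x$. Taking $x=j\alpha_j$ gives
$$\sum_{2^{l-1}\le j<2^l}\tilde v_j\ge\ln2\,(2s_l^2-s_l^4a_l)\ge s_l^2\ln2.$$
By Lemma 2, $X_{\tilde v}$ satisfies the hypothesis of Lemma 8 with an absolute constant $A$. That lemma, together with Lemma 5, (6) and (1), gives the assertion uniformly in $N$. ∎

*Remark 1.* Theorem 2 remains true if each $L_i\in\Lambda$ is chosen measurably from $y_1,\dots,y_{i-1}$, with $n$ fixed. Given $y$, the conditional law of $f$ is the same as for the nonadaptive information formed by the functionals actually used. Our bound holds uniformly over all such information.

*Remark 2.* If all $a_l=1$, then Lemmas 7 and 8 hold with $3/4$ in place of $\kappa$. To see this, use Lemma 6 with $c=0$, for which $\chi=2\nu(0)=3/2$. All $\delta_l$ vanish, so (10) reads $\sum z_l=\lambda m-(3/2+o_P(1))\lambda^{-1}\ln m$. The rest of both proofs is unchanged.

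## 4. $L_2$-OPTIMAL INFORMATION AND SMOOTHER FUNCTIONS

It is natural to ask whether the information designed for the Hilbert norm already attains the minimal uniform error. Let $r=0$ and $k_j=j-1/2$. The covariance operator of $w^0$ has eigenfunctions $\sqrt2\sin\pi k_jt$ and eigenvalues $(\pi k_j)^{-2}$.

Let $N_n^*\in\Lambda^n$ be the information of [14], [15, Sect. 3.8.1] that minimizes the mean square $L_2$-error. For large $n$ it leaves the coefficients in this eigenbasis conditionally independent, and divides the $j$th variance by $\max(1,M/k_j)$. Here $M$ solves $\sum_j(M/k_j-1)_+=n/\sigma^2$. Thus
$$X_{N_n^*}(t)=\sum_{j\ge1}\frac{\sqrt2\,g_j\sin\pi k_jt}{\pi\sqrt{k_j\max(M,k_j)}}.$$

**Theorem 3.** *For $\sigma>0$ and $1\le p<\infty$ we have $e^p(0,\sigma;N_n^*)\ge\Phi_n(3/4+o(1))$. Consequently,*
$$\frac{e^p(0,\sigma;N^*_n)}{e^p_\Lambda(0,\sigma;n)}\ge1+\Big(\frac3{32}-o(1)\Big)\frac{\ln\ln n}{\ln n}.$$

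*Proof.* Let $m=\lfloor\log_2M\rfloor$. Since $M(\ln M+O(1))=n/\sigma^2$, we have $J=\ln n-\ln\ln n+O(1)$ and
$$\frac1{\pi\sqrt M}=\frac\sigma\pi\sqrt{\frac Jn}\,\big(1+O(1/J)\big).$$
By Anderson's inequality we may omit the terms with $j\ge2^m$. After multiplication by $\pi\sqrt M$, the remaining process has covariance $\Psi(t-t')-\Psi(t+t')$, where
$$\Psi(t)=\sum_{j<2^m}k_j^{-1}\cos\pi k_jt.$$
Summation by parts, as in Lemma 2, shows that $\Psi=O(1)$ on $[1/2,3/2]$. It also gives
$$\Psi(0)-\Psi(t)\ge(m-k)\ln2-O(1)\qquad(2^{-k}\le|t|\le1/2).$$
So on $[1/4,3/4]$ the process satisfies the hypothesis of Lemma 8 with all $a_l=1$. Remark 2, (6) and (1) give the first assertion. The second follows from Theorem 1 and $\kappa\ge27/32$. ∎

The case $r\ge1$ is much simpler, because the low frequencies dominate the error.

**Theorem 4.** *For $r\ge1$, $\sigma>0$ and $1\le p<\infty$ we have $e^p_\Lambda(r,\sigma;n)\asymp\sigma/\sqrt n$.*

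*Proof.* Write $L_i(f)=\int h_i\,df^{(r)}$ with $\|h_i\|_2\le1$. The observations multiply the squared Cameron–Martin norm of any function by at most $1+n/\sigma^2$. Hence the conditional variance of $f(1)$ is at least $(1+n/\sigma^2)^{-1}\operatorname{Var}f(1)$. This gives the lower bound.

For the upper bound, let $u_1=1$ and $u_j(t)=\sqrt2\cos\pi(j-1)t$ for $j\ge2$. Let $f_j$ be the $(r+1)$-fold integral of $u_j$ starting at $0$. Then
$$f=\sum_{j\ge1}\Big(\int_0^1u_j\,df^{(r)}\Big)f_j,\qquad\|f_j\|_\infty\le Cj^{-2}.$$
Observe the $j$th coefficient $n_j=\lfloor nj^{-4/3}/4\rfloor$ times, so that $\sum n_j\le n$. Estimate it by the sample mean if $n_j\ge1$, and by zero otherwise. Minkowski's inequality bounds the error by
$$C\sum_{n_j\ge1}\frac{\sigma}{j^2\sqrt{n_j}}+C\sum_{n_j=0}j^{-2}\le C\Big(\frac\sigma{\sqrt n}+n^{-3/4}\Big).\qquad∎$$

Lemma 1 and Theorems 1, 2 and 4 together prove the Main Theorem.

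## REFERENCES

1. A. Alban, A. Bovier, A. Gros, and L. Hartung, From 1 to infinity: The log-correction for the maximum of variable-speed branching Brownian motion, arXiv:2405.03580.
2. T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.* **6** (1955), 170–176.
3. S. G. Bobkov, On Milman's ellipsoids and $M$-position of convex bodies, *Contemp. Math.* **545** (2011), 23–33.
4. A. Bovier and L. Hartung, From 1 to 6: A finer analysis of perturbed branching Brownian motion, arXiv:1808.05445.
5. M. Bramson, Maximal displacement of branching Brownian motion, *Comm. Pure Appl. Math.* **31** (1978), 531–581.
6. M. Bramson and O. Zeitouni, Tightness of the recentered maximum of the two-dimensional discrete Gaussian free field, *Comm. Pure Appl. Math.* **65** (2012), 1–20.
7. L. Breiman, First exit times from a square root boundary, *in* "Proc. Fifth Berkeley Sympos. Math. Statist. Probab.," Vol. II, Part 2, pp. 9–16, 1967.
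8. D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, *J. Funct. Anal.* **214** (2004), 410–427.
9. M. Fang and O. Zeitouni, Slowdown for time inhomogeneous branching Brownian motion, *J. Stat. Phys.* **149** (2012), 1–9.
10. M. Ledoux and M. Talagrand, "Probability in Banach Spaces," Springer, Berlin, 1991.
11. R. S. Liptser and A. N. Shiryaev, "Statistics of Random Processes I," 2nd ed., Springer, Berlin, 2001.
12. R. Lyons, A simple path to Biggins' martingale convergence for branching random walk, *in* "Classical and Modern Branching Processes," pp. 217–221, Springer, New York, 1997.
13. P. Maillard and O. Zeitouni, Slowdown in branching Brownian motion with inhomogeneous variance, arXiv:1307.3583.
14. L. Plaskota, Optimal approximation of linear operators based on noisy data on functionals, *J. Approx. Theory* **73** (1993), 93–105.
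15. L. Plaskota, "Noisy Information and Computational Complexity," Cambridge Univ. Press, Cambridge, 1996.
16. L. Plaskota, Average case $L_\infty$-approximation in the presence of Gaussian noise, *J. Approx. Theory* **93** (1998), 501–515.
17. K. Ritter, Approximation and optimization on the Wiener space, *J. Complexity* **6** (1990), 337–364.
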